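\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, bm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA*}{Theorem A}
\newtheorem*{theoremB*}{Theorem B}
\newtheorem*{ass*}{Assumptions}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\AC}{\mathcal{AC}}
\newcommand{\PAC}{\mathcal{PAC}}
\newcommand{\tw}{\varphi^{\uparrow}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}

\begin{center}
{\LARGE Desingularization of the Sweeping Process:\\[4pt] a Short Proof via the Retraction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} In \cite{DT}, Daniilidis and Tapia-Garc\'{\i}a proved that the coderivative of a smooth sweeping process can be desingularized exactly when its oriented talweg is integrable, and exactly when its piecewise orbits, continuous or discrete, have uniformly bounded lengths. We give a short, self-contained proof of all these equivalences. It rests on one observation: the retraction of the moving set, in the sense of Moreau, is a monotone function whose derivative dominates the talweg. Lebesgue's theorem on monotone functions then replaces the construction of almost extremal orbits, the theory of oriented calmness and the transfinite induction used in the original arguments.

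\tableofcontents

\section{Introduction}

Let $f:\R^{n}\to\R$ be a $\mathcal{C}^{1}$ function definable in an o-minimal structure, let $\bar r$ be a critical value and let $\mathcal{U}$ be a bounded open set. Extending the \L ojasiewicz gradient inequality, Kurdyka \cite{Kurdyka} found $\rho>0$ and a continuous increasing function $\psi$ on $[\bar r,\bar r+\rho)$, smooth away from $\bar r$, such that
\[
\Vert\nabla(\psi\circ f)(x)\Vert\geq1\qquad\text{whenever }x\in\mathcal{U}\text{ and }\bar r<f(x)<\bar r+\rho .
\]
Without definability such a \emph{desingularizing} function need not exist. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} characterized its existence through the lengths of piecewise gradient curves, through an integrability condition, and through the Hausdorff distances between sublevel sets.
\smallskip

Up to reparametrization, gradient curves are orbits of the sweeping process $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ driven by the sets $S(t)=[f\leq-t]$. Daniilidis and Drusvyatskiy \cite{DD} carried Kurdyka's theorem over to all definable maps $S:\R\rightrightarrows\R^{n}$, with the coderivative $D^{\ast}S$ in place of the gradient. Daniilidis and Tapia-Garc\'{\i}a \cite{DT} then obtained the counterpart of \cite{BDLM} for maps with smooth graph. Their main result (Theorem~A below) concerns orbits, and its companion (Theorem~B) concerns catching-up sequences.
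\smallskip

In both theorems, the delicate step is to deduce the integrability of the \emph{oriented talweg} $\tw$ from a bound on lengths. In \cite{DT} this is done by building trajectories whose speed is almost $\tw$. For Theorem~A, this requires an exact formula for the speed and a study of orbits near the boundary of the graph \cite[Proposition~18, Lemma~19]{DT}. The almost extremal arcs live on intervals of uncontrolled size, so they are glued by a concatenation principle from \cite{BDLM} before passing to a limit. Theorem~B has a separate proof. It uses an oriented version of the Mordukhovich criterion, a local-to-global estimate of the excess \cite[Proposition~23, Lemma~24]{DT} and transfinite induction.
\smallskip

The proof given here needs none of these tools. Let $R(t)$ be the \emph{retraction} of $S$ on $(a,t]$, the one-sided variation introduced by Moreau \cite{M74}. Both theorems come from the following cycle of inequalities, in which $\gamma$ ranges over the piecewise orbits on $[a,b]$:
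\begin{equation}\label{eq:cycle}
\int_{a}^{b}\tw(t)\,dt\;\leq\;R(b)\;\leq\;\sup_{\gamma}\,\ell(\gamma)\;\leq\;\int_{a}^{b}\tw(t)\,dt .
\end{equation}

\begin{itemize}
\item The first inequality is the new step (Proposition~\ref{prop:key}). It involves no dynamics: the definition of a Fr\'{e}chet normal gives $\tw\leq R'$ wherever $R'$ exists. It serves for orbits and for catching-up sequences alike.

\item The second says that an arc is at least as long as its chord. The partition is fixed in advance, and \emph{any} orbit issued from the prescribed point of each subinterval will do.

\item The third is the speed estimate of \cite[Theorem~4.1]{DD}.
\end{itemize}

\noindent Three ingredients are kept from earlier work, and all three are proved below: the speed estimate just mentioned, the continuity of the talweg \cite[Lemma~16]{DT}, and the construction of the desingularizing function as the inverse of a primitive \cite[Theorem~5.1]{DD}. The use of the retraction to control sweeping processes goes back to Moreau \cite{M77} for convex sets; see \cite{Recupero} for prox-regular sets. Proposition~\ref{prop:key} is close in spirit to \cite[Theorem~4.4]{DD}, where normals are tested against a definable curve of finite length. Here a monotone function takes the place of that curve.
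\smallskip

Section~\ref{sec:prelim} collects the definitions, Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:proofs} proves them.

\section{Notation and Preliminaries}\label{sec:prelim}

We keep the notation of \cite{DT,RW}. For a nonempty closed set $C$ in a Euclidean space, $d(x,C)$ is the distance from $x$ to $C$ and $\Proj_{C}(x)$ is the set of nearest points. A vector $v$ is a \emph{Fr\'{e}chet normal} to $C$ at $x\in C$, written $v\in\hat N_{C}(x)$, if
\begin{equation}\label{eq:frechet}
\langle v,y-x\rangle\leq o(\Vert y-x\Vert)\qquad\text{as }y\to x\text{ in }C.
\end{equation}
The \emph{limiting normal cone} $N_{C}(x)$ is the set of limits of vectors $v_{k}\in\hat N_{C}(x_{k})$ with $x_{k}\to x$ in $C$.

Throughout, $S:\R\rightrightarrows\R^{n}$ is a multivalued map with closed graph $\cS=\{(t,x):x\in S(t)\}$ and domain $\dom(S)=\{t:S(t)\neq\emptyset\}$. We write $\partial\cS$ for the boundary of $\cS$ in $\R^{n+1}$.

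\subsection{Sweeping process dynamics}

\begin{definition}[orbits]
Let $I\subset\dom(S)$ be an interval. The class $\AC(S,I)$ of \emph{orbits} consists of the absolutely continuous curves $\gamma:I\to\R^{n}$ such that
\begin{equation}\label{eq:sweep}
\gamma(t)\in S(t)\ \text{ for all }t\in I,\qquad-\dot\gamma(t)\in N_{S(t)}(\gamma(t))\ \text{ for a.e. }t\in I.
\end{equation}
The class $\PAC(S,I)$ of \emph{piecewise orbits} consists of the curves satisfying \eqref{eq:sweep} that are absolutely continuous on each component of $I\setminus D$, for some closed countable set $D$. In both cases the length is $\ell(\gamma)=\int_{I}\Vert\dot\gamma(t)\Vert\,dt$, so jumps are not counted.
\end{definition}

\subsection{Coderivative, oriented modulus and oriented talweg}

\begin{definition}[oriented modulus and talweg, \cite{DT}]
The \emph{coderivative} of $S$ at $(t,x)\in\cS$ is given by $D^{\ast}S(t,x)(u)=\{\alpha\in\R:(\alpha,-u)\in N_{\cS}(t,x)\}$. With $\alpha^{+}=\max\{\alpha,0\}$, its \emph{oriented modulus} is
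\[
\Vert D^{\ast}S(t,x)|^{+}=\sup\{\alpha^{+}:\ \alpha\in D^{\ast}S(t,x)(u),\ \Vert u\Vert\leq1\}.
\]
The \emph{oriented talweg} of $S$ is $\tw(t)=\sup_{x\in S(t)}\Vert D^{\ast}S(t,x)|^{+}$, for $t\in\dom(S)$.
\end{definition}

\noindent Since the normals at a point form a cone, for each real $c\geq0$ we have
\begin{equation}\label{eq:talweg}
\tw(t)\leq c\quad\Longleftrightarrow\quad\alpha\leq c\,\Vert u\Vert\ \text{ for all }x\in S(t)\text{ and }(\alpha,u)\in N_{\cS}(t,x).
\end{equation}

\subsection{Retraction}

\begin{definition}[retraction, \cite{M74}]
Fix $a\in\R$. For $t>a$ with $(a,t]\subset\dom(S)$, the \emph{retraction} of $S$ on $(a,t]$ is
\[
R(t)=\sup\Big\{\sum_{i=0}^{k-1}d(x_{i},S(t_{i+1})):\ k\geq1,\ \ a<t_{0}<\dots<t_{k}=t,\ \ x_{i}\in S(t_{i})\Big\}\in[0,+\infty].
\]
We also set $R(a)=0$.
\end{definition}

\noindent Appending the node $t$ to a partition that ends at $s$ gives
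\begin{equation}\label{eq:R}
R(s)+d(x,S(t))\leq R(t)\qquad\text{for }a<s<t\text{ and }x\in S(s).
\end{equation}
In particular $R$ is nondecreasing. We shall apply to it Lebesgue's theorem \cite[Chapter~5]{Royden}: a nondecreasing function $g:[a,b]\to\R$ is differentiable almost everywhere, and $\int_{a}^{b}g'\leq g(b)-g(a)$.

\section{The characterization theorems}\label{sec:main}

\subsection{Assumptions, setting}\label{ss:setting}

The hypotheses are those of \cite{DT}.

\begin{definition}[smooth sweeping process]
The map $S$ is a \emph{smooth sweeping process} if its closed graph $\cS$ is connected and is either a $\mathcal{C}^{1}$ submanifold of $\R^{n+1}$ of dimension at most $n$, or a submanifold of dimension $n+1$ with $\mathcal{C}^{1}$ boundary.
\end{definition}

\noindent Put $H_{S}(t)=\partial\cS\cap(\{t\}\times\R^{n})$.

\begin{ass*}
$S$ is a smooth sweeping process with bounded values, $a\in\dom(S)$, $a<\sup\dom(S)$, and for some $\delta>0$:
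\begin{enumerate}
\item[$(A1)$] whenever $(t,x)\in\cS$ and $\Vert D^{\ast}S(t,x)|^{+}<+\infty$, there are $\varepsilon>0$ and $\gamma\in\AC(S,[t,t+\varepsilon))$ with $\gamma(t)=x$;
\item[$(A2)$] $\tw$ is finite on $(a,a+\delta)$;
\item[$(A3)$] $H_{S}$ is continuous on $(a,a+\delta)$ for the Pompeiu--Hausdorff distance.
\end{enumerate}
\end{ass*}

\noindent We set $J=(a,a+\delta)$. As $\dom(S)$ is an interval, we may take $\delta$ so small that $J\subset\dom(S)$.

\subsection{Theorem A (continuous dynamics)}

\begin{theoremA*}[\cite{DT}]
Under the above assumptions, the following four properties are equivalent.
\begin{enumerate}
\item[a)] \textbf{(Desingularization)} For some $b>a$ and $\rho>0$, there is a homeomorphism $\Psi:[0,\rho]\to[a,b]$, of class $\mathcal{C}^{1}$ with $\Psi'>0$ on $(0,\rho)$, such that
\begin{equation}\label{eq:desing}
\Vert D^{\ast}(S\circ\Psi)(r,x)|^{+}\leq1\qquad\text{for all }r\in(0,\rho)\text{ and }x\in S(\Psi(r)).
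\end{equation}

\item[b)] \textbf{(Length control for orbits)} For some $b>a$, there is a continuous increasing function $\sigma:[a,b]\to[0,\infty)$ with $\sigma(a)=0$ such that
\[
\ell(\gamma)\leq\sigma(t_{2})-\sigma(t_{1})\qquad\text{whenever }a\leq t_{1}<t_{2}\leq b\text{ and }\gamma\in\AC(S,[t_{1},t_{2}]).
\]

\item[c)] \textbf{(Length bound for piecewise orbits)} For some $b>a$ and $M>0$, every $\gamma\in\PAC(S,[a,b])$ satisfies $\ell(\gamma)\leq M$.

\item[d)] \textbf{(Integrable talweg)} For some $b>a$, we have $\int_{a}^{b}\tw(t)\,dt<\infty$.
\end{enumerate}
\end{theoremA*}

\subsection{Theorem B (discrete dynamics)}

\begin{definition}[catching-up sequences]
A \emph{catching-up sequence} is a finite or infinite sequence of points $(t_{i},x_{i})\in\cS$, $i\geq0$, with $t_{i}<t_{i+1}$ and $x_{i+1}\in\Proj_{S(t_{i+1})}(x_{i})$. A \emph{piecewise catching-up sequence} is a finite or infinite succession of finite catching-up sequences $\{(t_{i}^{j},Y_{i}^{j})\}_{i=0}^{k_{j}}$, $j\geq0$, called its blocks, with $t_{k_{j}}^{j}=t_{0}^{j+1}$.
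\end{definition}

\begin{theoremB*}[\cite{DT}]
Under the same assumptions, each of the following is equivalent to $(a)$--$(d)$.
\begin{enumerate}
\item[e)] \textbf{(Length control for catching-up sequences)} For some $b>a$, there is a continuous increasing function $\sigma:[a,b)\to[0,\infty)$ with $\sigma(a)=0$ such that every catching-up sequence with times in $(a,b)$ satisfies, for each of its indices $k\geq1$,
\[
\sum_{i=0}^{k-1}\Vert x_{i+1}-x_{i}\Vert\leq\sigma(t_{k})-\sigma(t_{0}).
\]

\item[f)] \textbf{(Length bound for piecewise catching-up sequences)} For some $b>a$ and $C>0$, every piecewise catching-up sequence with times in $(a,b)$ satisfies
\[
\sum_{j\geq0}\sum_{i=0}^{k_{j}-1}\Vert Y_{i+1}^{j}-Y_{i}^{j}\Vert\leq C.
\]
\end{enumerate}
\end{theoremB*}

\begin{remark}[reading of the statements]\label{rem:reading}
(i). In \cite{DT} the sums over $i$ are printed with upper limits $k$ and $k_{j}$. The intended limits are $k-1$ and $k_{j}-1$, as the proof there shows.
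\smallskip\newline
(ii). As is implicit in \cite{DT}, property $(c)$ is not meant to hold vacuously: $b$ is such that $\PAC(S,[a,b])\neq\emptyset$. We shall see that this is automatic for $b\in J$.
\smallskip\newline
(iii). Each of $(a)$--$(f)$ remains true when $b$ is decreased. For $(c)$, complete a piecewise orbit on $[a,b']$ by the restriction to $(b',b]$ of any member of $\PAC(S,[a,b])$. The other cases are immediate. Hence \emph{we always take $b\in J$}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The assumptions of Subsection~\ref{ss:setting} are in force. We first record some elementary facts on normals and orbits (Subsection~\ref{ss:aux}). We then prove the key inequality (Subsection~\ref{ss:key}) and deduce both theorems from it.

\subsection{Auxiliary results}\label{ss:aux}

At interior points of $\cS$ the only normal is $0$. Near a point of $\partial\cS$, there is a $\mathcal{C}^{1}$ submersion $G$ with values in $\R^{p}$ such that either $\cS=[G=0]$, or $p=1$ and $\cS=[G\leq0]$. Put $\Lambda=\R^{p}$ in the first case and $\Lambda=[0,\infty)$ in the second. At nearby points $z\in\partial\cS$, the normal cone is the usual normal space or outer normal ray:
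\begin{equation}\label{eq:normal}
N_{\cS}(z)=\hat N_{\cS}(z)=\{DG(z)^{\top}\lambda:\ \lambda\in\Lambda\}.
\end{equation}
In particular, \emph{every normal to $\cS$ satisfies \eqref{eq:frechet}}.

\begin{lemma}[slices and changes of time]\label{lem:normal}
\textup{(i).} If $N_{\cS}(t,x)$ contains no vector $(\alpha,0)$ with $\alpha\neq0$, then for each $u\in N_{S(t)}(x)$ there is $\alpha\in\R$ with $(\alpha,u)\in N_{\cS}(t,x)$.
\smallskip\newline
\textup{(ii).} Let $\Psi:[0,\rho]\to[a,b]$ be a homeomorphism, of class $\mathcal{C}^{1}$ with $\Psi'>0$ on $(0,\rho)$, and let $\sigma=\Psi^{-1}$. Then \eqref{eq:desing} holds if and only if $\tw\leq\sigma'$ on $(a,b)$.
\end{lemma}

\noindent\textbf{Proof.} (i). At an interior point of $\cS$ we have $u=0$. At a boundary point, the hypothesis says that $D_{x}G(t,x)^{\top}\lambda\neq0$ for all nonzero $\lambda\in\Lambda$, hence for all nonzero $\lambda\in\R^{p}$. So $G(t,\cdot)$ is a submersion describing $S(t)$ near $x$. Formula \eqref{eq:normal}, applied to $S(t)$, gives $u=D_{x}G(t,x)^{\top}\lambda$ with $\lambda\in\Lambda$, and $DG(t,x)^{\top}\lambda$ is the required normal.
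\smallskip

(ii). The graph of $S\circ\Psi$ is locally described by $G(\Psi(r),x)$. Its normals at $(r,x)$ are therefore the vectors $(\Psi'(r)\alpha,u)$ with $(\alpha,u)\in N_{\cS}(\Psi(r),x)$. Thus \eqref{eq:desing} reads $\Psi'(r)\,\tw(\Psi(r))\leq1$.\hfill$\Box$

\begin{lemma}[continuity of the talweg]\label{lem:cont}
The function $\tw$ is continuous on $J$.
\end{lemma}

\noindent\textbf{Proof.} Let $t_{k}\to t$ in $J$. We use \eqref{eq:talweg}, and the fact that nonzero normals occur only on $\partial\cS$.

If $0\leq c<\tw(t)$, some normal $(\alpha,u)=DG(z)^{\top}\lambda$ at some $z\in H_{S}(t)$ satisfies $\alpha>c\Vert u\Vert$. By (A3), $z$ is a limit of points $z_{k}\in H_{S}(t_{k})$. For large $k$ the normals $DG(z_{k})^{\top}\lambda$ satisfy the same strict inequality, so $\tw(t_{k})>c$. This proves lower semicontinuity.

Suppose next that $\tw(t_{k})>c>\tw(t)$ for all $k$. Choose unit normals $(\alpha_{k},u_{k})$ at points $z_{k}\in H_{S}(t_{k})$ with $\alpha_{k}>c\Vert u_{k}\Vert$. Since $H_{S}(t)$ is bounded, so is $\{z_{k}\}_{k}$, by (A3). Along a subsequence we obtain a unit normal $(\alpha,u)$ at a point of $H_{S}(t)$ with $c\Vert u\Vert\leq\alpha\leq\tw(t)\Vert u\Vert$. This forces $(\alpha,u)=0$, a contradiction. Hence $\tw$ is also upper semicontinuous.\hfill$\Box$

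\bigskip

\noindent The first part of the next lemma is proved by the argument of \cite[Theorem~4.1]{DD}. The second is the usual continuation of solutions with bounded speed.

\begin{lemma}[speed and continuation of orbits]\label{lem:orbits}
\textup{(i).} Every orbit or piecewise orbit $\gamma$ satisfies $\Vert\dot\gamma(t)\Vert\leq\tw(t)$ for almost every $t\in J$ in its domain.
\smallskip\newline
\textup{(ii).} For all $s<t$ in $J$ and $x\in S(s)$, there is $\gamma\in\AC(S,[s,t])$ with $\gamma(s)=x$. Any such orbit satisfies $d(x,S(t))\leq\ell(\gamma)$.
\end{lemma}

\noindent\textbf{Proof.} (i). Let $t\in J$ be an interior point of the domain at which $v=\dot\gamma(t)$ exists and $-v\in N_{S(t)}(\gamma(t))$. Applying \eqref{eq:frechet} to the points $(t\pm h,\gamma(t\pm h))\in\cS$, $h\searrow0$, we see that
\[
\alpha+\langle u,v\rangle=0\qquad\text{for all }(\alpha,u)\in N_{\cS}(t,\gamma(t)).
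\]
Hence Lemma~\ref{lem:normal}(i) applies and yields a normal $(\alpha,-v)$. By the displayed identity and \eqref{eq:talweg}, we get $\Vert v\Vert^{2}=\alpha\leq\tw(t)\Vert v\Vert$.
\smallskip

(ii). Consider the orbits issued from $x$ and defined on compact intervals $[s,\tau]\subset[s,t]$. By (A1)--(A2) there is one, say $\gamma_{1}$. Given $\gamma_{k}$, choose an extension $\gamma_{k+1}$ (possibly $\gamma_{k}$ itself) whose final time $\tau_{k+1}$ is within $1/k$ of the supremum of the final times of all its extensions. By (i), these curves are Lipschitz with the common constant $\max_{[s,t]}\tw$. As $\cS$ is closed, they extend to a single orbit $\gamma$ on $[s,\tau]$, where $\tau=\lim\tau_{k}$. If $\tau<t$, then (A1) prolongs $\gamma$ up to some time $\tau+\varepsilon\leq t$. This gives $\tau+\varepsilon\leq\tau_{k+1}+1/k$ for all $k$, which is absurd. So $\tau=t$. Finally, $d(x,S(t))\leq\Vert\gamma(t)-\gamma(s)\Vert\leq\ell(\gamma)$.\hfill$\Box$

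\subsection{The retraction controls the talweg}\label{ss:key}

\begin{proposition}[talweg vs retraction]\label{prop:key}
For every $b\in J$,
\[
\int_{a}^{b}\tw(t)\,dt\leq R(b).
\]
\end{proposition}

\noindent\textbf{Proof.} We may assume $R(b)<\infty$. Let $t\in(a,b)$ be a point of differentiability of $R$, let $x\in S(t)$ and let $(\alpha,u)\in N_{\cS}(t,x)$. For small $h>0$ pick $x_{h}\in\Proj_{S(t+h)}(x)$. By \eqref{eq:R},
\[
\Vert x_{h}-x\Vert\leq R(t+h)-R(t)=R'(t)\,h+o(h).
\]
The point $(t+h,x_{h})\in\cS$ is thus at distance $O(h)$ from $(t,x)$, and \eqref{eq:frechet} gives
\[
\alpha h\leq-\langle u,x_{h}-x\rangle+o(h)\leq\Vert u\Vert\,R'(t)\,h+o(h).
\]
Hence $\alpha\leq R'(t)\Vert u\Vert$, and \eqref{eq:talweg} yields $\tw(t)\leq R'(t)$. By Lebesgue's theorem, $\int_{a}^{b}\tw\leq\int_{a}^{b}R'\leq R(b)$.\hfill$\Box$

\subsection{Proof of Theorem A}

Recall from Remark~\ref{rem:reading} that $b\in J$ in each step.
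\medskip

\noindent$\bm{a)\to b)}$: Put $\sigma=\Psi^{-1}$. For $\gamma\in\AC(S,[t_{1},t_{2}])$, Lemmas~\ref{lem:orbits}(i) and~\ref{lem:normal}(ii) give $\Vert\dot\gamma\Vert\leq\tw\leq\sigma'$ almost everywhere. Integrating, we obtain $\ell(\gamma)\leq\sigma(t_{2})-\sigma(t_{1})$.
\medskip

\noindent$\bm{b)\to c)}$: Let $\gamma\in\PAC(S,[a,b])$. Up to a countable set, $[a,b]$ is a disjoint union of intervals $(s_{i},t_{i})$ on which $\gamma$ is an orbit. Exhausting each of them by compact intervals, we get
\[
\ell(\gamma)\leq\sum_{i}\big(\sigma(t_{i})-\sigma(s_{i})\big)\leq\sigma(b).
\]

\noindent$\bm{c)\to d)}$: Take any $a<t_{0}<\dots<t_{k}=b$ and $x_{i}\in S(t_{i})$. Add times $t_{0}>t_{-1}>t_{-2}>\dotsb$ tending to $a$, with arbitrary points $x_{i}\in S(t_{i})$ for $i<0$. For each $i<k$, Lemma~\ref{lem:orbits}(ii) provides an orbit $\gamma_{i}$ on $[t_{i},t_{i+1}]$ issued from $x_{i}$. Let $\gamma=\gamma_{i}$ on $[t_{i},t_{i+1})$, and choose any $\gamma(a)\in S(a)$ and $\gamma(b)\in S(b)$. Then $\gamma\in\PAC(S,[a,b])$; in particular, this class is nonempty for every $b\in J$. By $(c)$,
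\[
\sum_{i=0}^{k-1}d(x_{i},S(t_{i+1}))\leq\sum_{i=0}^{k-1}\ell(\gamma_{i})\leq\ell(\gamma)\leq M.
\]
Thus $R(b)\leq M$, and Proposition~\ref{prop:key} gives $(d)$.
\medskip

\noindent$\bm{d)\to a)}$: Put $\sigma(t)=\int_{a}^{t}(1+\tw(s))\,ds$ and $\rho=\sigma(b)$. Then $\sigma:[a,b]\to[0,\rho]$ is a homeomorphism. By Lemma~\ref{lem:cont} it is of class $\mathcal{C}^{1}$ on $(a,b)$, with $\sigma'=1+\tw$. By Lemma~\ref{lem:normal}(ii), $\Psi=\sigma^{-1}$ satisfies \eqref{eq:desing}.\hfill$\Box$

\subsection{Proof of Theorem B}

\noindent$\bm{b)\to e)}$: Given a catching-up sequence, let $\gamma_{i}$ be an orbit on $[t_{i},t_{i+1}]$ issued from $x_{i}$. By Lemma~\ref{lem:orbits}(ii) and $(b)$,
\[
\Vert x_{i+1}-x_{i}\Vert=d(x_{i},S(t_{i+1}))\leq\ell(\gamma_{i})\leq\sigma(t_{i+1})-\sigma(t_{i}).
\]
It remains to sum over $i$.
\medskip

\noindent$\bm{e)\to f)}$: After decreasing $b$, we may assume that $\sigma$ is bounded. Apply $(e)$ to each block. The resulting bounds telescope, and their sum is at most $\sup\sigma$.
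\medskip

\noindent$\bm{f)\to d)}$: Fix $b'\in(a,b)$. Given $a<t_{0}<\dots<t_{k}=b'$ and $x_{i}\in S(t_{i})$, pick $y_{i}\in\Proj_{S(t_{i+1})}(x_{i})$ for $i<k$. The two-point blocks $(t_{i},x_{i}),(t_{i+1},y_{i})$ form a piecewise catching-up sequence, so $\sum_{i<k}d(x_{i},S(t_{i+1}))\leq C$. Thus $R(b')\leq C$, and Proposition~\ref{prop:key} gives $(d)$.\hfill$\Box$

\bigskip

\noindent Both theorems are now proved. We end with two by-products of the argument.

\begin{remark}[best constant]
The three inequalities in \eqref{eq:cycle} are given by Proposition~\ref{prop:key}, the construction in $c)\to d)$, and Lemma~\ref{lem:orbits}(i). Hence, for every $b\in J$, the supremum of the lengths of the piecewise orbits on $[a,b]$ equals $R(b)=\int_{a}^{b}\tw$, whether this is finite or not.
\end{remark}

\begin{remark}[nonsmooth graphs]
Since no orbit has to stay almost extremal, smoothness is not essential. Keep (A1), (A2) and $[a,a+\delta)\subset\dom(S)$. In place of smoothness and (A3), assume only that $S$ is locally bounded on $J$ and that its closed graph satisfies $N_{\cS}=\hat N_{\cS}$ (as convex graphs do). Then $(a)$--$(f)$ are still equivalent. Three changes are needed.
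\smallskip

First, Lemma~\ref{lem:normal} now follows from the chain rule \cite[Theorem~6.14]{RW}: if $F$ is $\mathcal{C}^{1}$ near $y$, $C$ is closed, $F(y)\in C$, and $DF(y)^{\top}$ annihilates no nonzero vector of $N_{C}(F(y))$, then $N_{F^{-1}(C)}(y)\subset DF(y)^{\top}N_{C}(F(y))$. Apply it to $x\mapsto(t,x)$ for (i), and to $(r,x)\mapsto(\Psi(r),x)$ and its inverse for (ii).
\smallskip

Second, only the second half of the proof of Lemma~\ref{lem:cont} survives, with $\{z_{k}\}_{k}$ bounded because $S$ is locally bounded. Thus $\tw$ is upper semicontinuous on $J$, hence measurable and locally bounded. This suffices everywhere except in $d)\to a)$.
\smallskip

Third, in $d)\to a)$ one replaces $\tw$ by a continuous integrable majorant, a device also used in \cite{BDLM}. To obtain one, take $b=b_{0}>b_{1}>\dotsb$ tending to $a$ and put $I_{j}=[b_{j+1},b_{j}]$. The compactly supported Lipschitz functions $g_{j,k}(t)=\max_{s\in I_{j}}(\tw(s)-k|t-s|)^{+}$ decrease to $\tw\mathbf{1}_{I_{j}}$ as $k\to\infty$. Choose $k_{j}$ so that $\int g_{j,k_{j}}\leq\int_{I_{j}}\tw+2^{-j}$ and $g_{j,k_{j}}$ vanishes outside the $2^{-j}$-neighborhood of $I_{j}$. The sum $\sum_{j}g_{j,k_{j}}$ is locally finite on $(a,b]$ and is the required majorant.
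\end{remark}

\end{document}
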